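# How Stable Can a Spurious Clustering Be?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Koepke and Clarke measure the stability of a clustering by the probability that a point keeps its cluster when its distances to the centers are multiplied by random factors. They calibrate this against a baseline obtained by resampling the distances. We ask whether well-placed centers can beat the baseline on data that have no clusters, and show that in high dimension they asymptotically cannot. First, on data that are flat at the scale of the clusters, no arrangement of centers is more stable than a Poisson process, up to an error of order $d^{-1/3}\log^{3/2}d$ in dimension $d$. Second, the same ceiling holds asymptotically for $K$-means on a spherical normal, however the number of clusters grows with $d$. Third, the ceiling is attained, and for uniform data it is the smallest value the baseline can approach. For the shifted exponential prior with rate $\theta=\tau d$, it tends to $\tau\log(1+1/\tau)$. The main tool is an asymptotically sharp bound on the lead of the largest coordinate of a Gaussian vector with arbitrary correlations.

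**Keywords:** clustering; stability; null distribution; Voronoi diagram; Poisson process; Gaussian maxima

## 1. STABILITY WITHOUT CLUSTERS

A clustering algorithm returns clusters whether or not the data contain any. So, to interpret a stability score, we need to know how large it can be when there is nothing to find. Here we determine this for the criterion of Koepke and Clarke [1].

Let $X$ have density $p$ on $\mathbb R^d$ and let $\mu_1,\dots,\mu_K$ be distinct centers, $K\ge2$. Write $D_j=|X-\mu_j|$ and let $I$ be the index of the nearest center. Let $\Lambda,\Lambda_1,\dots,\Lambda_K$ be independent and identically distributed (IID) positive factors, independent of $X$. Their distribution function $F$, assumed continuous, is called the prior. The population form of the average pointwise stability is

$$Q=P(\Lambda_ID_I\le\Lambda_jD_j\ \text{ for all }j).\tag{1}$$

This is $Q_\infty(K)$ of ref. 1, except that our centers need not be cluster means unless we say so.

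To calibrate the criterion, Koepke and Clarke resample the entries of the point-to-cluster distance matrix and recompute the stability. We take each resampled row to be assigned to its smallest entry. The population form $B$ of this baseline is then Eq. (1) with $D_1,\dots,D_K$ replaced by IID draws from

$$H(t)=\frac1K\sum_{j=1}^KP(D_j\le t).\tag{2}$$

A positive value of $\log(Q/B)$ is read as evidence of clusters.

Nothing in this construction makes $B$ hard to beat. Resampled distances are completely disordered, whereas evenly spaced centers can keep points away from the boundaries. Indeed, on a single normal cloud, the Euclidean method of ref. 1 correctly reported one cluster in 0, 38, 97 and 100 runs out of 100 in dimensions 2, 5, 10 and 20 (Table 3 there). This suggests a question that, to our knowledge, has not been posed. *What is the largest stability that a clustering of structureless data can have, and how does it compare with the baseline?*

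Three lines of earlier work are relevant. The first concerns null distributions in clustering. Tibshirani, Walther and Hastie [2] showed that in one dimension the uniform is the least favorable log-concave null for the gap statistic, and ref. 3 calibrates a two-cluster split against a normal null. Both use within-cluster dispersion. Work on stability itself relates resampling instability to the mass near boundaries [4], or assumes multiplicative margins in order to obtain algorithms [5]. It does not give the largest margins available under a null.

A second line holds that random configurations are hard to improve on in high dimension, as in the decorrelation principle proposed by Torquato and Stillinger [6]. The closest theorem of this kind that we know is due to Hoehner and Kur [7]. Using Šidák's inequality [8], they show that $N$ caps of measure $1/N$, placed in antipodal pairs, asymptotically cover no more of the sphere than random caps do, provided $N\to\infty$ and $\log N=o(\sqrt d)$.

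A third line concerns Gaussian maxima. Mulgund [9] proved that, among centered Gaussian vectors of a given length with unit variances, the regular simplex gives the stochastically largest maximum. Anti-concentration inequalities [10] bound the density of the maximum from above.

In our terms, the last two lines control the distance to the *nearest* center. Stability depends instead on the ratios of all the other distances to the nearest one, and it involves no normalization by the number of centers. For instance, giving every center a close twin barely changes the nearest distance but makes every point a boundary point.

Our answer is expressed through

$$\Pi_d(F)=\int\frac{dF(\lambda)}{A(\lambda)},\qquad A(\lambda)=E\max\{1,(\lambda/\Lambda)^d\},\tag{3}$$

with $1/\infty=0$. Call a prior *regular* if $s\mapsto\log F(e^s)$ is concave. This holds whenever $\log\Lambda$ has a log-concave density, so the exponential, shifted exponential, gamma, Weibull and lognormal priors are all regular. Uniformly over regular priors, we prove as $d\to\infty$ that

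$$Q\le\Pi_d(F)+o(1)\le B+o(1).$$

We do this for arbitrary fine clusterings of uniform data and, under mild conditions, for $K$-means clusterings of normal data. No symmetry or homogeneity of the centers is assumed.

The paper is organized as follows. Section 2 restates stability in terms of margins and shows why the dimension must be large. Section 3 treats the baseline and Section 4 establishes the ceiling. Section 5 evaluates the ceiling for the shifted exponential prior, and Section 6 discusses the scope of the results. Two longer proofs are in the appendices.

## 2. GEOMETRIC MOTIVATION

### 2.1. Stability as a Statement about Margins

Let $T\ge0$ be a random variable and let $T_1,\dots,T_K$ be IID copies of it, independent of everything else. Define

$$\Gamma(T)=P\big(D_j\ge e^{T_j/d}D_I\ \text{ for all }j\ne I\big).$$

This is the probability that the nearest center beats each rival by a random margin. Conditioning on $\Lambda_I=\lambda$ in Eq. (1) gives

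$$Q=\int\Gamma(T^\lambda)\,dF(\lambda),\qquad T^\lambda=d\log\max\{1,\lambda/\Lambda\},\qquad Ee^{T^\lambda}=A(\lambda).\tag{4}$$

Suppose for a moment that the centers form a homogeneous Poisson process. After scaling, the values $D_j^d$ form a unit-rate Poisson process on $(0,\infty)$. Hence $\Gamma(T)=\int_0^\infty\exp(-yEe^T)\,dy=1/Ee^T$, and $\Pi_d(F)$ is the stability of Poisson centers. It is also a continuous version of the collision probability for weighted minimum hashing in ref. 11.

Our aim is to show that other arrangements do no better. More exactly, we will prove for small $\varepsilon$ that

$$\Gamma(T)\le\frac1{Ee^{(1-\varepsilon)T}}+\varepsilon\qquad\text{for every }T\text{ with values in }[0,1/\varepsilon].\tag{5}$$

Let $D_{(1)}\le D_{(2)}$ be the two smallest distances. Taking $T$ to be the constant $\min\{t,1/\varepsilon\}$ in Eq. (5) gives

$$P\big(D_{(2)}\ge e^{t/d}D_{(1)}\big)\le e^{-t}+2\varepsilon\qquad\text{for all }t\ge0.\tag{6}$$

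### 2.2. Three Lattices

Let the centers form a lattice and let $X$ be uniform on one cell. For the integers, the left side of Eq. (6) is $2/(1+e^t)$, which exceeds $e^{-t}$ for every $t>0$. For small $t$ the excluded boundary layer has mass about $t/2$, against $t$ for Poisson centers.

For the hexagonal lattice with spacing two, the layer has width about $t(1+s^2)/4$ at distance $s\le1/\sqrt3$ from the midpoint of an edge. The ratio of perimeter to area is two, so the layer has mass about $5t/9$. In both examples a boundary point sees its two centers at an obtuse angle. A step away from one center is then a step toward the other, which makes the layer thin. The substance of our proof is that this cannot be typical in high dimension.

Finally, for $\mathbb Z^d$ with $d$ large, $D_{(2)}^2-D_{(1)}^2$ is of order $1/d$ while $D_{(1)}^2$ is about $d/12$. So the left side of Eq. (6) tends to zero for every $t>0$. Thus Eq. (5) is an extremal inequality, and the distances need not have a Poisson limit.

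## 3. THEORY FOR THE BASELINE

We begin by showing that $\Pi_d(F)$ is a sharp floor for the baseline. No regularity of the prior is needed here.

**PROPOSITION 1:** (i) Suppose $X$ is uniform on a convex body containing the centers, or $X\sim N(0,I_d)$ and $|\mu_j|^2\le d$ for all $j$. Then $B\ge\Pi_d(F)$.

(ii) Suppose $X$ is uniform on a convex body $\Omega$ and the centers are the first $K$ terms of an IID uniform sequence in $\Omega$. Then $EQ\ge\Pi_d(F)$ for every $K$, and $B\to\Pi_d(F)$ almost surely as $K\to\infty$.

**Proof:** Conditioning on the smallest draw and its factor gives

$$B=\int\!\!\int K\big(1-EH(te^{T^\lambda/d})\big)^{K-1}\,dH(t)\,dF(\lambda).\tag{7}$$

If $H(t)/t^d$ is nonincreasing, then $EH(te^{T^\lambda/d})\le A(\lambda)H(t)$. The inner integral is then at least $\int_0^1K(1-uA(\lambda))_+^{K-1}du=1/A(\lambda)$. So for (i) it suffices to show that each $P(D_j\le t)/t^d$ is nonincreasing.

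For a convex body $\Omega$, this ratio is proportional to the volume of the part of $t^{-1}(\Omega-\mu_j)$ in the unit ball. That set shrinks as $t$ grows.

For the normal, it suffices to show that the mean of the density over the sphere of radius $t$ about $\mu_j$ is nonincreasing. This mean is proportional to $e^{-t^2/2}\psi(t|\mu_j|)$, where

$$\psi(x)=1+\sum_{n\ge1}\frac{x^{2n}}{2^n\,n!\;d(d+2)\cdots(d+2n-2)}.$$

Comparing coefficients gives $\psi'(x)\le x\psi(x)/d$ for $x\ge0$. The logarithmic derivative of the mean is therefore at most $-t+t|\mu_j|^2/d\le0$.

For (ii), condition on $X=x$. The distances are then IID, with a distribution function having the monotonicity just used. The same calculation gives $EQ\ge\Pi_d(F)$.

Next, let $\omega$ be the volume of the unit ball divided by that of $\Omega$. Almost surely, for every $a$, the fraction of centers within $aK^{-1/d}$ of the boundary tends to zero. Hence $KH((y/K\omega)^{1/d})\to y$ for all $y>0$. Substitute $y=KH(t)$ in Eq. (7). For fixed $y$, monotonicity of $H$ gives $KH(te^{T^\lambda/d})\to ye^{T^\lambda}$. By Fatou's lemma the new integrand has upper limit at most $e^{-yA(\lambda)}$, and it is dominated by $(1-y/K)^{K-1}\le e^{-y/2}$. Thus $\limsup B\le\Pi_d(F)$, and (i) completes the proof. ■

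## 4. THE CEILING ON STABILITY

Our method is to regard a small part of $X$ as fresh Gaussian noise, and to show that this noise decides which center is nearest. The idea of exploiting invariance under added noise comes from spin glasses and competing particle systems [12,13]. The absence of obtuse angles is an analog of Talagrand's positivity principle [14]. We use no results from those theories.

### 4.1. The Lead of a Gaussian Maximum

**PROPOSITION 2:** Let $Z\sim N(0,I_d)$ and $G_j=a_j+\langle v_j,Z\rangle$ for $j=1,\dots,K$, where the $a_j$ are real and the $v_j$ are distinct vectors. Let $I$ be the index of the largest $G_j$. For $0<\varepsilon\le1/5$ define

$$\mathcal W=\big\{\langle v_I,Z\rangle\ge\max\{2\varepsilon^{-2},\,(1-\varepsilon)|v_I|^2\}\big\}.$$

Then, for every $T$ with values in $[0,1/\varepsilon]$,

$$P\big(\{G_I\ge G_j+T_j\text{ for all }j\ne I\}\cap\mathcal W\big)\le\frac1{Ee^{(1-4\varepsilon)T}}+\varepsilon.$$

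**Remark:** Nothing is assumed about the signs of the correlations. For example, take any centered Gaussian vectors with unit variances, no repeated coordinates, and expected maximum $h\to\infty$. After multiplying them by $h$, Gaussian concentration gives $P(\mathcal W)\to1$ for each $\varepsilon$. So the largest coordinate leads the second by $t/h$ with probability at most $e^{-t}+o(1)$. Independent coordinates give equality.

**Proof:** The plan is to show that giving coordinate $k$ its own bonus $T_k$ multiplies its chance of winning by nearly $e^{T_k}$ or more. When every coordinate has its bonus, these chances sum to one.

Let $\Psi(s)=P(\max_jG_j\le s)$ and

$$S_k=\big\{s:\ \Psi(s)\ge2e^{-1/\varepsilon},\ \ s-a_k\ge\max\{2\varepsilon^{-2},(1-\varepsilon)|v_k|^2\}\big\}.$$

Fix the values $T_1,\dots,T_K$ and put $N_k=\max_{j\ne k}(G_j+T_j)$. We claim that

$$P(G_k+T_k\ge N_k)\ge e^{(1-4\varepsilon)T_k}\,P(G_k\ge N_k,\ G_k\in S_k).\tag{8}$$

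If $v_k=0$, the right side is zero. Otherwise let $\varphi$ be the density of $G_k$ and let

$$m(t,w)=P(N_k\le w\mid G_k=t).$$

The condition $N_k\le w$ defines a convex set in $(t,w,Z^\perp)$, where $Z^\perp$ is the part of $Z$ orthogonal to $v_k$. Marginals of log-concave functions are log-concave [15], so $m$ is jointly log-concave in $(t,w)$. It is also nondecreasing in $w$. (Log-concavity in the offsets is used for a different purpose in ref. 9.)

Let $s\in S_k$ and $h=s-a_k$. Since $T_j\le1/\varepsilon$, we have $P(N_k\le s+1/\varepsilon)\ge\Psi(s)\ge2e^{-1/\varepsilon}$. Since $h-\varepsilon^{-2}\ge h/2$, we also have

$$P(G_k>s-\varepsilon^{-2})\le\exp\Big(-\frac{h^2}{8|v_k|^2}\Big)\le\exp\Big(-\frac{1-\varepsilon}{4\varepsilon^2}\Big)\le e^{-1/\varepsilon}.$$

Therefore some $t_0\le s-\varepsilon^{-2}$ satisfies $m(t_0,s+1/\varepsilon)\ge e^{-1/\varepsilon}$.

Put $u=T_k/(1+\varepsilon)$ and $\alpha=u/(s-t_0)\le\varepsilon^2u<1$. Then

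$$(1-\alpha)(s,s)+\alpha(t_0,s+1/\varepsilon)=(s-u,\ s+\alpha/\varepsilon),$$

and $s+\alpha/\varepsilon\le s+\varepsilon u=s-u+T_k$. Log-concavity and monotonicity give

$$m(s-u,\,s-u+T_k)\ge m(s,s)^{1-\alpha}e^{-\alpha/\varepsilon}\ge e^{-\varepsilon u}\,m(s,s).\tag{9}$$

Also $u/2\le\varepsilon h/4$, so

$$\frac{\varphi(s-u)}{\varphi(s)}=\exp\Big(\frac{u(h-u/2)}{|v_k|^2}\Big)\ge e^{(1-2\varepsilon)u}.\tag{10}$$

The left side of Eq. (8) equals $\int\varphi(s-u)\,m(s-u,s-u+T_k)\,ds$. Restrict this integral to $S_k$ and apply Eqs. (9) and (10). Since $(1-3\varepsilon)u\ge(1-4\varepsilon)T_k$, Eq. (8) follows.

The $v_j$ are distinct, so ties have probability zero and the left sides of Eq. (8) sum to one over $k$. The probability on the right does not depend on $T_k$. Averaging over $T_1,\dots,T_K$ therefore gives

$$\sum_kP(G_k\ge N_k,\ G_k\in S_k)\le1/Ee^{(1-4\varepsilon)T}.$$

The events in this sum cover the event in the proposition, except when $\Psi(\max_jG_j)<2e^{-1/\varepsilon}$. That exception has probability at most $2e^{-1/\varepsilon}\le\varepsilon$. ■

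To apply this to clusterings, write $r(x)=\min_j|x-\mu_j|$.

**LEMMA 1:** Suppose $X=Y+\sigma Z$, where $Z\sim N(0,I_d)$ is independent of $(Y,\sigma,\zeta,\ell)$, with $\sigma,\ell>0$ and $\zeta\in\mathbb R^d$. Put $v=\sigma(\mu_I-\zeta)/\ell$ and let $\varepsilon\le1/5$. Suppose that, with probability at least $1-\varepsilon$,

$$d\ell\le r(X)^2\qquad\text{and}\qquad\langle v,Z\rangle\ge\max\{2\varepsilon^{-2},(1-\varepsilon)|v|^2\}.\tag{11}$$

Then $\Gamma(T)\le1/Ee^{(1-4\varepsilon)T}+2\varepsilon$ for every $T$ with values in $[0,1/\varepsilon]$.

**Proof:** Set $G_j=(\langle\mu_j-\zeta,X\rangle-|\mu_j|^2/2)/\ell$. Given $(Y,\sigma,\zeta,\ell)$, these have the form in Proposition 2 with $v_j=\sigma(\mu_j-\zeta)/\ell$. Moreover $G_k-G_j=(D_j^2-D_k^2)/(2\ell)$, so the largest belongs to the nearest center. If Eq. (11) holds and $D_j\ge e^{T_j/d}D_I$, then

$$G_I-G_j\ge\frac{r(X)^2}{2\ell}\big(e^{2T_j/d}-1\big)\ge T_j.$$

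Now apply Proposition 2 conditionally and average. ■

### 4.2. From Margins to Priors

The margins $T^\lambda$ in Eq. (4) need not be bounded. Regularity lets us truncate them at a cost that does not depend on the prior.

**PROPOSITION 3:** If Eq. (5) holds with $\varepsilon\le1/6$, then $Q\le\Pi_d(F)+6\varepsilon\log(1/\varepsilon)$ for every regular prior $F$.

**Proof:** Fix $\lambda$ with $u=F(\lambda)>0$. For $t\ge0$ let $g(t)=e^tP(T^\lambda>t)=e^tF(\lambda e^{-t/d})$. This function is continuous and log-concave, with $g(0)=u$. Put

$$J=\int_0^\infty g(t)\,dt,\qquad\tilde J=\int_0^{1/\varepsilon}e^{-\varepsilon t}g(t)\,dt.$$

Then $A(\lambda)=1+J$. Applying Eq. (5) to $\min\{T^\lambda,1/\varepsilon\}$ gives

$$\Gamma(T^\lambda)\le\frac1{1+(1-\varepsilon)\tilde J}+\varepsilon\le\frac1{1+\tilde J}+2\varepsilon.\tag{12}$$

Choose $a\in(0,\infty]$ so that $J'=\int_0^ag$ equals $\min\{J,u/(2\varepsilon)\}$. The probability density $g/J'$ on $[0,a]$ is log-concave, so its hazard rate never falls below its initial value $u/J'$. Its mean is therefore at most $J'/u$, and

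$$\tilde J\ge\int_0^a(1-\varepsilon t)g(t)\,dt\ge J'(1-\varepsilon J'/u).$$

Since $\varepsilon J'/u\le1/2$, this gives $1/\tilde J\le1/J'+2\varepsilon/u\le1/J+4\varepsilon/u$. The map $x\mapsto x/(1+x)$ is increasing and 1-Lipschitz on $[0,\infty)$, so $1/(1+\tilde J)\le1/A(\lambda)+4\varepsilon/u$. By Eq. (12),

$$\Gamma(T^\lambda)-1/A(\lambda)\le\min\{1,\,6\varepsilon/F(\lambda)\}.$$

As $F(\Lambda)$ is uniform, the right side integrates to $6\varepsilon(1-\log(6\varepsilon))\le6\varepsilon\log(1/\varepsilon)$. ■

### 4.3. Arbitrary Centers

We measure how far a density is from flat, at the scale of the clusters, by

$$\kappa=\frac1d\int r(x)\,|\nabla p(x)|\,dx.$$

We allow any $p$ of bounded variation, reading $|\nabla p|\,dx$ as its variation measure. For the uniform density on a convex body $\Omega$, this gives $\kappa=(d|\Omega|)^{-1}\int_{\partial\Omega}r$. On the unit ball, for instance, $\kappa$ is at most the largest cluster radius.

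**THEOREM 1:** There is an absolute constant $C$ such that the following holds for every dimension, density and set of centers with $\kappa<\infty$. Let $\eta=d^{-1/3}+\sqrt\kappa$. Then Eq. (5) holds with $\varepsilon=C\eta\log^{1/2}(2+1/\eta)$, and every regular prior satisfies

$$Q\le\Pi_d(F)+C\eta\log^{3/2}(2+1/\eta).$$

**Remark:** The clusters may have any sizes and shapes, and the centers may be chosen with knowledge of the prior. We do not claim that the exponent $1/3$ is optimal.

**Proof:** We add Gaussian noise scaled to the distance from the nearest center, show that this step is nearly reversible, and use reversibility to verify Eq. (11). See Appendix A. ■

For uniform data this answers our question. Call a set of centers in $\Omega$ *fine* if every point of $\Omega$ is within $d^{1/3}|\Omega|/|\partial\Omega|$ of a center, where $|\partial\Omega|$ is the surface area.

**COROLLARY 1:** Let $X$ be uniform on a convex body in $\mathbb R^d$, $d\ge2$, and let $F$ be regular. Put $\delta_d=C'd^{-1/3}\log^{3/2}d$, where $C'$ is a suitable absolute constant. Then

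$$\Pi_d(F)\ \le\ \sup_{\text{fine}}Q\ \le\ \Pi_d(F)+\delta_d,\qquad\inf_{\text{fine}}B=\Pi_d(F).$$

In particular, every fine clustering has $Q\le B+\delta_d$.

**Proof:** Fine centers have $\kappa\le d^{-2/3}$, so Theorem 1 gives the upper bound. IID uniform centers are almost surely fine for all large $K$, so the other statements follow from Proposition 1. ■

### 4.4. $K$-Means for a Normal Distribution

Making $\kappa$ small takes a very large number of centers. For normal data we can remove this restriction by using the centroid property. Call the centers *self-consistent* if $\mu_k=E(X\mid I=k)$ for each $k$, as at any fixed point of the population $K$-means iteration. Let $b^2=E|\mu_I|^2$ be the between-cluster variance.

**THEOREM 2:** Consider any sequence of self-consistent clusterings of $N(0,I_d)$, with $d$ and $K$ varying, for which $b\to\infty$. Then

$$\limsup\ \sup_{F\text{ regular}}\big(Q-\Pi_d(F)\big)\le0.$$

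In particular, this holds for optimal $K$-means whenever $\min\{K,d\}\to\infty$.

**Remark:** There is no condition on the relative growth of $K$ and $d$. The same ceiling applies when $K=\log\log d$ and when $K$ is superexponential in $d$.

**Proof:** We apply Lemma 1 with a point $\zeta$ that absorbs the slope of the normal density. See Appendix B. ■

For the comparison with the baseline, $K$ need not grow at all.

**COROLLARY 2:** Let $d\to\infty$ and let $K=K(d)\ge2$ be arbitrary. Consider optimal $K$-means clusterings of $N(0,I_d)$ in which every cluster has probability at least $e^{-d/2}$. Then $Q\le B+o(1)$, uniformly over regular priors.

**Proof:** Jensen's inequality gives

$$e^{|\mu_k|^2}\le E\big(e^{\langle\mu_k,X\rangle}\mid I=k\big)\le e^{|\mu_k|^2/2}/P(I=k).$$

So $|\mu_k|^2\le d$, and $B\ge\Pi_d(F)$ by Proposition 1. Passing to subsequences, we may assume that $K\to\infty$ or that $K$ is constant. Theorem 2 covers the first case.

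If $K$ is constant, the centers lie in a $K$-dimensional subspace and are optimal for the standard normal there. The optimal $K$-point sets for that fixed distribution are uniformly bounded (ref. 16, Theorem 4.12). Hence $D_j^2=|X|^2+O_P(1)$, and with probability tending to one all $K-1$ ratios $D_j/D_I$ are below $\exp(d^{-3/4})$.

On the other hand, if $D$ is drawn from $H$, then $(D^2-d)/\sqrt{2d}$ is asymptotically standard normal. So with probability tending to one all $K-1$ baseline ratios exceed $\exp(d^{-3/4})$. For any prior, the chance of keeping the assignment is a symmetric nondecreasing function of these ratios, and the result follows. ■

## 5. THE SHIFTED EXPONENTIAL PRIOR

The prior recommended in ref. 1 has density $\theta e^{-\theta(\lambda-1)}$ on $[1,\infty)$. Denote it by $F_\theta$. Since the margins in Eq. (6) are at most of order $1/d$, the natural scaling is $\theta=\tau d$.

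**PROPOSITION 4:** For all $\theta$ and $d$ we have $\Pi_d(F_\theta)\ge\theta/(\theta+d)$. For fixed $\tau>0$,

$$\lim_{d\to\infty}\Pi_d(F_{\tau d})=\tau\log(1+1/\tau).$$

**Proof:** Since $\Lambda\ge1$, we have $A(\lambda)\le e^{d(\lambda-1)}$, which gives the inequality. When $\theta=\tau d$, the variable $\Lambda^{-d}$ converges in law to $W$, where $P(W\le w)=w^\tau$ on $[0,1]$. Also $E\max\{w,W\}=(\tau+w^{\tau+1})/(\tau+1)$. Bounded convergence in Eq. (3) gives the limit

$$\int_0^1\frac{(\tau+1)w}{\tau+w^{\tau+1}}\,\tau w^{\tau-1}dw=\tau\log(1+1/\tau).\qquad■$$

For example, when $\theta=d$, the largest stability of a fine clustering of uniform data tends to $\log2\approx0.693$. In the settings of both corollaries we also get $\log(Q/B)\le(1+d/\theta)(Q-B)_+$. So the calibrated score is at most $o(1)$, even when it is maximized over all $\theta\ge\tau d$.

**EXAMPLE 1:** The ceiling in Theorem 2 is attained. Take the $2d$ centers $\pm be_j$, where $e_j$ are the coordinate vectors and $b=E\max_i|X_i|\sim\sqrt{2\log d}$. They are self-consistent by symmetry. The margin $d\log(D/D_I)$ of the center $\pm be_j$ is $(1+o_P(1))\,b\,(\max_i|X_i|\mp X_j)$, uniformly in $j$. By the Poisson limit for extremes of IID normals [17], the smallest margins converge jointly to those of Poisson centers. Under $F_{\tau d}$, only margins below the tight variable $d(\Lambda_I-1)$ matter. Hence $Q\to\tau\log(1+1/\tau)$.

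## 6. CONCLUSIONS

The baseline of Koepke and Clarke ignores the geometry of the centers, yet in high dimension it is the right benchmark for the best possible geometry. For fine clusterings of uniform data, the largest stability and the smallest baseline agree asymptotically, and both equal the stability of Poisson centers. The same value bounds $K$-means on a spherical normal at every rate of growth of $K$. In one and two dimensions, lattices have thinner boundary layers than Poisson centers. This is consistent with the pattern in Table 3 of ref. 1, although our constants are too large to say anything numerical about the dimensions tested there.

The results have limits. They concern population quantities, so they do not address centers overfitted to a small sample. They bound the score by a vanishing quantity rather than by zero, so a decision rule based on them needs a tolerance. Finally, when $\kappa$ is not small we have treated only the spherical normal.

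## APPENDIX A. PROOF OF THEOREM 1

All constants below, including those in $O(\cdot)$, are absolute. Put $M=1/\eta$, so that $d\ge M^3$ and $\kappa<M^{-2}$. We may assume $M$ exceeds a large constant, since otherwise the theorem is trivial for large $C$.

We may also assume $p$ is smooth. Mollifying at scale $h$ increases $\kappa$ by at most $(h/d)\int|\nabla p|$, because $r$ is 1-Lipschitz. So $\kappa<M^{-2}$ persists for small $h$, and $\Gamma(T)$ is continuous in $p$ for the $L^1$ norm.

**Step 1: adding noise.** For real $s$, let

$$\sigma_s=Me^s/d,\qquad\chi_s(y)=\mathbb I\{0\le s-\log r(y)\le1\}.$$

Draw $Y$ from $p$. Given $Y$, draw $S$ uniformly from $[\log r(Y),\log r(Y)+1]$. Set $X'=Y+\sigma_SZ$, with $Z$ an independent standard normal. Then $(S,Y,X')$ has density $p(y)\chi_s(y)k_s(x-y)$, where $k_s$ is the $N(0,\sigma_s^2I_d)$ density.

Let $\mu(y)$ be the center nearest to $y$ and let $\nu(y)=(\mu(y)-y)/r(y)$. Put $q=\sqrt{2\log M}$. Call $(s,y,x)$ *typical* if $z=(x-y)/\sigma_s$ satisfies

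$$\big||z|^2/d-1\big|\le1/M,\qquad|\langle z,\nu(y)\rangle|\le q.$$

For fixed $(s,y)$ and standard normal $z$, this fails with probability at most $2M^2/d+2e^{-q^2/2}\le4/M$. If $(s,y,x)$ is typical and $s-\log r(y)\le2$, then $\sigma_s\le e^2Mr(y)/d$ and

$$r(x)^2\le|x-\mu(y)|^2=r(y)^2-2\sigma_sr(y)\langle z,\nu(y)\rangle+\sigma_s^2|z|^2\le(1+C_1/M)\,r(y)^2.\tag{13}$$

**Step 2: near reversibility.** We claim that $(S,Y,X')$ and $(S,X',Y)$ are within $O(1/M)$ in total variation. That distance equals

$$\iiint\big(p(y)\chi_s(y)-p(x)\chi_s(x)\big)_+\,k_s(x-y)\,dx\,dy\,ds.$$

The integrand vanishes unless $\chi_s(y)=1$, and the region $|z|>2\sqrt d$ contributes $O(1/d)$. On the remaining region, $|x-y|\le2eMr(y)/\sqrt d\le r(y)/2$. So every point $y'$ of the segment from $y$ to $x$ satisfies $s-\log r(y')\le2$. On this region we bound the positive part by

$$|p(y)-p(x)|+\min\{p(x),p(y)\}\,(1-\chi_s(x)).$$

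For the first term, use $|p(y)-p(x)|\le\sigma_s\int_0^1|\langle\nabla p(y+u\sigma_sz),z\rangle|\,du$. Substitute $y'=y+u\sigma_sz$ for fixed $(s,z,u)$, and use $E|\langle a,Z\rangle|\le|a|$. The contribution is at most

$$\int|\nabla p(y')|\int_{-\infty}^{\log r(y')+2}\sigma_s\,ds\,dy'=e^2M\kappa\le e^2/M.$$

The second term is nonzero in two cases.

(a) Suppose $\log r(y)\le s<\log r(x)$. Bound the minimum by $p(y)$ and integrate over $x$ first. Triples $(s,y,x)$ that are not typical contribute at most $4/M$. For typical ones, Eq. (13) confines $s-\log r(y)$ to $[0,C_1/M]$, so they contribute at most $C_1/M$.

(b) Suppose $\log r(x)<s-1\le\log r(y)$. Then $1<s-\log r(x)\le2$. Bound the minimum by $p(x)$ and integrate over $y$ first. Triples $(s,x,y)$ that are not typical contribute at most $4/M$. For typical ones, Eq. (13) with $x$ and $y$ exchanged confines $s-\log r(x)$ to $[1,1+C_1/M]$, so they contribute at most $C_1/M$.

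This proves the claim. In particular, the law of $X'$ is within $O(1/M)$ of the law of $X$.

**Step 3: verifying Eq. (11).** By Steps 1 and 2, with probability $1-O(1/M)$ both $(S,Y,X')$ and $(S,X',Y)$ are typical and $\chi_S(Y)=\chi_S(X')=1$. Work on this event, and write $\mu=\mu(X')$ and $\sigma=\sigma_S$. Using Eq. (13) in both directions gives

$$r(Y)^2\le|Y-\mu|^2\le(1+C_1/M)\,r(X')^2\le(1+C_1/M)^2\,r(Y)^2.\tag{14}$$

We apply Lemma 1 to $X'$ with

$$\zeta=Y,\qquad\ell=\frac{r(Y)^2}{d(1+C_1/M)}.$$

By Eq. (14), $d\ell\le r(X')^2$. Let $m=d\sigma/r(Y)$, which lies in $[M,eM]$. For $v=\sigma(\mu-Y)/\ell$, Eq. (14) gives

$$|v|^2=m^2\big(1+O(1/M)\big).$$

Next, $\mu-Y=\sigma Z+r(X')\nu(X')$. Typicality of the reversed triple gives $|\langle\nu(X'),Z\rangle|\le q$. Hence

$$\langle v,Z\rangle=\frac{\sigma^2d}{\ell}\left(\frac{|Z|^2}d+\frac{r(X')}{d\sigma}\langle\nu(X'),Z\rangle\right)=m^2\big(1+O(q/M)\big).$$

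So Eq. (11) holds with probability at least $1-\varepsilon_0$, with $\varepsilon_0=C_2q/M$ in place of $\varepsilon$, provided $C_2$ is large enough.

Lemma 1 now bounds $\Gamma(T)$ for $X'$. Replacing $X'$ by $X$ costs $O(1/M)\le\varepsilon_0$. Thus Eq. (5) holds with $\varepsilon=4\varepsilon_0$, and hence with any larger $\varepsilon$. Proposition 3 gives the bound on $Q$. ■

## APPENDIX B. PROOF OF THEOREM 2

Self-consistency gives $E\,r(X)^2=d-b^2$. So $c=b^2/d$ lies in $[0,1]$ and $d\to\infty$. Passing to a subsequence, assume $c\to c_0$. If $c_0=1$, then $\kappa=E[r(X)|X|]/d\le\sqrt{1-c}\to0$, and Theorem 1 applies. So assume $c_0<1$, and write $\mu=\mu_I$.

We use two consequences of the Brascamp–Lieb variance inequality [18]. A standard normal conditioned on a convex set has covariance at most $I_d$. Also, $\operatorname{Var}f(X)\le E|\nabla f(X)|^2$ for Lipschitz $f$. The first fact, applied in each cluster, gives $E\langle\mu,X-\mu\rangle^2\le b^2$. The second applies to

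$$f(X)=|X|^2-r(X)^2=\max_j\big(2\langle\mu_j,X\rangle-|\mu_j|^2\big)=|\mu|^2+2\langle\mu,X-\mu\rangle.$$

This has mean $b^2$ and gradient $2\mu$, so its variance is at most $4b^2$. Since $b\to\infty$, we obtain in probability

$$|\mu|^2/b^2\to1,\qquad\langle\mu,X\rangle/b^2\to1,\qquad r(X)^2/d\to1-c_0.\tag{15}$$

Fix $\varepsilon\le1/24$ and set $\ell=(1-\varepsilon/2)(1-c_0)$. Choose a constant $\sigma\in(0,1)$ so small that $\rho=\sqrt{1-\sigma^2}$ satisfies

$$\ell/(1-c_0\rho^2)>1-\varepsilon.\tag{16}$$

Write $X=Y+\sigma Z$, with $Y\sim N(0,\rho^2I_d)$ independent of the standard normal $Z$. Then $Z=\sigma X+\rho Z'$ and $Y=\rho^2X-\sigma\rho Z'$, where $Z'$ is a standard normal independent of $X$.

Take $\zeta=cY$. Both $\langle\mu,Z'\rangle$ and $c\langle Y,Z\rangle$ have second moment at most $b^2$. With Eq. (15), this gives

$$\langle\mu-\zeta,Z\rangle=\sigma\langle\mu,X\rangle+\rho\langle\mu,Z'\rangle-c\langle Y,Z\rangle=b^2\big(\sigma+o_P(1)\big),$$

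$$|\mu-\zeta|^2=|\mu|^2-2c\langle\mu,Y\rangle+c^2|Y|^2=b^2\big(1-c_0\rho^2+o_P(1)\big).$$

For $v=\sigma(\mu-\zeta)/\ell$, it follows that $\langle v,Z\rangle\to\infty$ and $\langle v,Z\rangle/|v|^2\to\ell/(1-c_0\rho^2)$ in probability. By Eqs. (15) and (16), Eq. (11) holds with probability tending to one. Lemma 1 then shows that Eq. (5) eventually holds with $4\varepsilon$ in place of $\varepsilon$. Apply Proposition 3 and let $\varepsilon\to0$.

Finally, optimal $K$-means centers are self-consistent, and they maximize the between-cluster variance over all partitions into at most $K$ sets. Let $n=\min\{K,d\}$ and partition $\mathbb R^d$ according to which of the first $n$ coordinates is largest. This shows that $b\ge E\max_{j\le n}X_j$, which tends to infinity with $n$. ■
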